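\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Layered Control of Unknown Partially Observed\\ Stochastic Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a layered architecture, an interface makes a lower-layer system follow an upper-layer system. For partially observed stochastic layers, the available guarantees use exact models, and it has been open whether the models can be dispensed with. We answer this question for linear systems with Gaussian noise, nondegenerate upper-layer process noise, and a stabilizable, detectable lower layer without redundant actuators. We construct one interface, depending only on the input and output dimensions, that keeps the expected output distance bounded for all time whenever any model-based interface can. The layers may have unknown orders, the upper layer may diverge exponentially, and the lower layer may have zeros at the unstable poles of the upper one. Redundant actuators are covered if the rank of the lower-layer transfer matrix is known. If the lower layer has no zeros on the unit circle, a policy with light-tailed commands that stabilizes the upper layer also stabilizes the lower one. The distance bound depends on the unknown pair, and we prove that no interface has a uniform bound on all compact model classes.
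\end{abstract}

\section{Introduction}
A layered architecture allows a policy to be designed for one system and executed on another \cite{matni,girard}. The link is an interface, which converts the signals of the upper layer into inputs for the lower layer. Stamouli, Tsiamis, and Pappas \cite{source} showed how to design interfaces when both layers are noisy and partially observed. For known linear models that satisfy a pair of regulator equations, they bound the expected output distance uniformly over time and over bounded upper-layer commands. They leave open whether policies can be transferred in this way when the dynamics are unknown.

Estimating the models first does not settle the question. Let the upper layer be scalar with pole $\lambda\ge1$, and let the lower layer be a unit delay. An interface that predicts the next output with an estimate $\hat\lambda$ makes an error that contains $\hat\lambda-\lambda$ times the upper-layer state. This state is in general unbounded, and the interface cannot influence it. Hence any fixed estimation error is fatal. Moreover, the regulator equations can express an exact algebraic coincidence between the layers, which arbitrarily small estimation errors destroy.

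We show that the models are nevertheless unnecessary. Our results concern linear layers with Gaussian noise and nondegenerate upper-layer process noise. The lower layer is stabilizable and detectable, and has no redundant actuators. Our contributions are the following:
\begin{itemize}
\item We give a single interface that keeps the expected output distance bounded for \emph{every} pair of layers for which some model-based interface does so. It needs no bound on the orders, parameters, or noise levels, no excitation, and no minimum-phase or nonresonance condition (Theorem~\ref{thm:main}). It extends to redundant actuators if one integer, the rank of the lower layer, is known (Corollary~\ref{cor:rank}).
\item The same interface transfers stabilizing policies with light-tailed commands, provided that the lower layer has no zeros on the unit circle (Theorem~\ref{thm:transfer}).
\item What is lost with the models is the a priori bound. On one compact family, the model-based distance is uniformly bounded, while ignorance of a single sign has unbounded cost for every interface (Theorem~\ref{thm:lower}).
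\end{itemize}
Two ideas drive the construction. First, the interface fits a recurrence to its own past inputs, and uses it in a way that makes the fitting error second order. This reduces a continuum of exact designs to a countable list of robust ones. Second, a supervisor searches this list to a depth set by the current error, rather than by the elapsed time. This makes the guarantee uniform in time under unbounded noise. The results concern what is possible, and we make no claim of efficiency. The proofs are in Appendix~\ref{app}.

\medskip
\noindent{\bf Related work.} The interfaces of \cite{girard,source} use known models. Samari et al.\ \cite{samari} construct an interface from noisy input--state data. Their upper layer is chosen by the designer and confined to a compact set.

Switching among a list of controllers is a classical way to stabilize an unknown plant \cite{martensson,fu}. We borrow the idea of dropping a controller when it violates a decaying envelope; see also \cite{li}. Pathwise bounds with fading memory are obtained in \cite{miller} for a known compact parameter set. These works require a stabilizing controller to exist. Two layers taken together are not stabilizable when the upper one is unstable.

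Closest to our problem is output regulation, which rests on the internal model principle \cite{francis}. Adaptive internal models handle unknown exosystems \cite{serrani,bin}. Recent work treats a known noisy plant with an unknown harmonic exosystem under the usual rank condition \cite{liweiss}, and asymptotic tracking when both plant and exosystem are unknown \cite{datareg}. In contrast to an exosystem, our upper layer is driven forever by noise and arbitrary commands. We also bound moments at every time and do not assume that the regulator equations are solvable. Our solvability condition is a polynomial form of the classical output stabilization condition \cite{bpw}; what is new is its sufficiency without models. Removing unbounded modes with an annihilating polynomial is familiar from online prediction \cite{tsiamis}.

\medskip
\noindent{\bf Notation.} Logarithms are to base $2$. Signals vanish at negative times, and $q$ is the delay, $(qf)_t=f_{t-1}$. A rational matrix in $q$ is \emph{stable} if it has no pole in $|q|\le1$. For a signal $f$ and a polynomial matrix $F=\sum_iF_iq^i$, we set
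\[
|f|_t=\max_{s\le t}2^{s-t}\norm{f_s},\qquad \norm{F}=\sum\nolimits_i2^i\norm{F_i},
\]
with Euclidean and spectral norms on the right. Then $|Ff|_t\le\norm F|f|_t$ and $|f|_{t-1}\le2|f|_t$.

\section{Problem Formulation}
The upper layer $\Sigma^{(1)}$ and the lower layer $\Sigma^{(2)}$ are
\[
\Sigma^{(i)}:\qquad x^{(i)}_{t+1}=A_ix^{(i)}_t+B_iu^{(i)}_t+w^{(i)}_t,\qquad y^{(i)}_t=C_ix^{(i)}_t+v^{(i)}_t\in\R^p .
\]
We call $u^{(1)}_t$ the \emph{command}, and write $u_t=u^{(2)}_t\in\R^m$ and $z_t=y^{(2)}_t-y^{(1)}_t$. The vector $\omega_t$ stacks the command and the four noises at time $t$, and $\omega_0$ also contains the initial states. The transfer matrix of the lower layer is $G(q)=qC_2(I-qA_2)^{-1}B_2$.

\begin{assumption}\label{ass:basic}
The noises are i.i.d.\ zero-mean Gaussian sequences, the initial states are Gaussian, and all of these are mutually independent. The covariance of $w^{(1)}_t$ is positive definite. The pair $(A_2,B_2)$ is stabilizable and $(A_2,C_2)$ is detectable.
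\end{assumption}

\begin{assumption}[No redundant actuators]\label{ass:rank}
$G$ has rank $m$ over the rational functions.
\end{assumption}

An \emph{interface} is a measurable, possibly randomized, rule that computes $u_t$ from the outputs and commands up to time $t$ and its own past inputs.

\begin{problem}[Layered Control with Unknown Dynamics]\label{prob}
Given only $m$ and $p$, design an interface such that, for every compact command set $\mathcal U$,
\begin{equation}\label{eq:goal}
\sup_{u^{(1)}\text{ valued in }\mathcal U}\ \sup_{t\ge0}\ \E\norm{y^{(1)}_t-y^{(2)}_t}<\infty
\end{equation}
holds for every pair of layers for which some interface designed with full knowledge achieves \eqref{eq:goal}.
\end{problem}

The relevant pairs turn out to be the following.

\begin{definition}[Compatible Layers]
The layers are \emph{compatible} if $\rho(q)C_1(I-qA_1)^{-1}$ is stable for every polynomial row vector $\rho$ with $\rho G=0$.
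\end{definition}

Thus no unstable mode of $\Sigma^{(1)}$ may appear in a combination of outputs that $u$ cannot affect. This is weaker than the regulator equations assumed in \cite{source},
\begin{equation}\label{eq:reg}
C_2P=C_1,\qquad PA_1=A_2P+B_2Q .
\end{equation}
Indeed, \eqref{eq:reg} gives $C_1(I-qA_1)^{-1}=C_2(I-qA_2)^{-1}P+GQ(I-qA_1)^{-1}$. If $\rho G=0$, then $\rho C_2(I-qA_2)^{-1}=\rho C_2(I-q(A_2+B_2K))^{-1}$ for every $K$, and this is stable for a stabilizing $K$.

\section{Layered Control of Unknown Linear Systems}
The interface has three parts: a list of candidates, a penalty, and a supervisor.

\medskip
\noindent{\bf Candidates.} Enumerate by $j=1,2,\dots$ all tuples $(\ell_j,\delta_j,F_j,R_j,S_j)$ of the following kind. The number $\ell_j\ge0$ is an integer and $\delta_j>0$ is rational. The matrices $F_j,R_j$ (size $m\times m$) and $S_j$ (size $m\times p$) are polynomial with rational coefficients, with $F_j(0)=R_j(0)=I$ and $\deg F_j\le\ell_j$. Let
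\[
\mathcal F_j=\{F:\ \deg F\le\ell_j,\ F(0)=I,\ \norm{F-F_j}\le\delta_j\}.
\]
At time $t$, candidate $j$ fits a real recurrence to the past inputs:
\begin{equation}\label{eq:fit}
\mu^j_t=\min_{F\in\mathcal F_j}|Fu|_{t-1}.
\end{equation}
Let $F^j_t$ be the minimizer whose coefficient vector has least Euclidean norm. The candidate proposes the unique $u_t$ for which
\begin{equation}\label{eq:law}
e^j_t:=(R_jF^j_t\,u)_t+(S_jz)_t
\end{equation}
vanishes. Here $R_jF^j_t$ is a product of polynomials, with the coefficients frozen at time $t$.

\medskip
\noindent{\bf Penalty.} A candidate might keep $z$ small by exciting unstable zeros of $\Sigma^{(2)}$. We tolerate exponential growth of $u$ only while $y^{(1)}$ appears to grow exponentially too. Let $\mathcal P_\ell$ be the compact set of real polynomials $a$ with $\deg a\le\ell$, $a(0)=1$, and no zero in $|q|<1$. The quantity
\[
X_t(f)=\min_{\ell\ge0}\ \min_{a\in\mathcal P_\ell}\big(2^{2^\ell}+|af|_t\big)
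\]
measures the exponentially growing part of $f$. Set $n_0=0$ and
\begin{equation}\label{eq:pen}
n_t=\begin{cases}n_{t-1}+1,& X_t(y^{(1)})\ge(n_{t-1}+1)^6,\\ 0,&\text{otherwise,}\end{cases}
\qquad
M_t=\begin{cases}X_{t-1}(u),&X_{t-1}(u)>2^{n_t^3},\\0,&\text{otherwise.}\end{cases}
\end{equation}

\medskip
\noindent{\bf Supervisor.} Let $L_j\ge1$ bound $\norm{R_j}$, $\norm{S_j}$, and $\norm{\det F}$, $\norm{\adj F}$ for all $F\in\mathcal F_j$. Define the scores
\[
g^j_t=2^{L_j+4^j}+|z|_t+\mu^j_t+M_t,\qquad h_t=\min\nolimits_j g^j_t .
\]
Algorithm~\ref{alg} uses a candidate while its score stays below a decaying envelope $E_t$. Because of the first term in the score, only finitely many candidates matter at any time. Complicated ones are considered only when the error is large.

\begin{algorithm}[ht]
\caption{Layered Control with Unknown Dynamics}\label{alg}
\begin{algorithmic}[1]
\State $j\gets0$, $E_{-1}\gets0$
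\For{$t=0,1,2,\dots$}
\State Observe $y^{(1)}_t,y^{(2)}_t$ and set $E_t\gets E_{t-1}/2$
\If{$t=0$ or $g^j_t>E_t$} \Comment{a new \emph{stage} starts}
\State $E_t\gets h_t\,2^{\sqrt{\log h_t}}$; call an index $i$ \emph{eligible} if $g^i_t\le E_t$
\State $j\gets$ the least eligible index above $j$ or, if there is none, the least eligible index
\EndIf
\State Apply the input $u_t$ proposed by candidate $j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Output Tracking without Models]\label{thm:main}
Under Assumptions~\ref{ass:basic} and~\ref{ass:rank}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some interface achieves $\sup_t\E\norm{z_t}<\infty$ for some deterministic command sequence.
\item The layers are compatible.
\item There is a constant $c$, depending only on the system matrices, such that Algorithm~\ref{alg} guarantees, for every sequence $\omega$ and every $t$,
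\begin{equation}\label{eq:path}
\norm{z_t}\le c\,\max_{0\le\tau\le t}\exp\big(c\norm{\omega_\tau}-(t-\tau)/c\big).
\end{equation}
\item Under Algorithm~\ref{alg}, for every compact $\mathcal U$ and every $k\ge1$, the moment $\E\norm{z_t}^k$ is bounded uniformly over $t$ and over all $\mathcal U$-valued command processes.
\end{enumerate}
In particular, Algorithm~\ref{alg} solves Problem~\ref{prob} under these assumptions.
\end{theorem}

\begin{remark}[Result Interpretation]
Whether a pair can be layered does not depend on whether its models are known. To see the mechanism, return to the example of the introduction, where $u_t$ must grow like $\lambda^t$. A suitable candidate applies $(1-\lambda^\circ q)(1-\hat\lambda_tq)$ to $u$. Here $\lambda^\circ$ is a fixed rational number near $\lambda$, and $\hat\lambda_t$ comes from \eqref{eq:fit}. The growing mode leaves a residual of order $(\lambda-\lambda^\circ)(\lambda-\hat\lambda_t)\lambda^t$. The fit makes $(\lambda-\hat\lambda_t)\lambda^t$ no larger than a multiple of the recent errors and noises. The factor $\lambda-\lambda^\circ$ then makes the gain of this loop small.
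\end{remark}

Policy transfer also requires the lower layer to be stable when the upper layer is. Stabilizing policies such as LQG issue unbounded commands, so we allow these.

\begin{theorem}[Transfer of Stabilizing Policies]\label{thm:transfer}
Let Assumptions~\ref{ass:basic} and~\ref{ass:rank} hold, let the layers be compatible, and let $G$ have no transmission zero on the unit circle. Suppose that the commands are light-tailed, meaning $\sup_t\E\exp(\theta\norm{u^{(1)}_t})<\infty$ for all $\theta>0$. Under Algorithm~\ref{alg}, for every $k\ge1$,
\[
\sup_t\E\norm{y^{(1)}_t}^k<\infty\quad\Longrightarrow\quad\sup_t\E\big[\norm{x^{(2)}_t}^k+\norm{u_t}^k\big]<\infty .
\]
\end{theorem}

\begin{corollary}[Redundant Actuators]\label{cor:rank}
Let Assumption~\ref{ass:basic} hold, let the layers be compatible, and let $G$ have rank $r\ge1$. Put $u_t=H\tilde u_t$ with $H\in\R^{m\times r}$, and generate $\tilde u_t\in\R^r$ by Algorithm~\ref{alg}. For Lebesgue-almost every $H$, conclusions (iii) and (iv) of Theorem~\ref{thm:main} hold, with constants that depend on $H$. If in addition $GH$ has no transmission zero on the unit circle, Theorem~\ref{thm:transfer} applies as well.
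\end{corollary}

\section{Limits of A Priori Bounds}
With known models, the distance bound can be computed before deployment \cite{source}. One might hope for the same when the models lie in a known compact set on which \eqref{eq:reg} holds with bounded $P,Q$. This fails. For $\delta\in[0,1]$ and $\sigma\in\{-1,1\}$, consider
\begin{equation}\label{eq:family}
A_1=2,\ B_1=1,\ C_1=\begin{bmatrix}1\\0\\\delta\sigma\end{bmatrix},\
A_2=\begin{bmatrix}0&0&0\\0&0&0\\0&1&0\end{bmatrix},\
B_2=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\
C_2=\begin{bmatrix}1&0&0\\0&1&-2\\0&\delta&0\end{bmatrix},
\end{equation}
with standard Gaussian noises and initial states, and $\mathcal U=[-1,1]$. Every member satisfies Assumptions~\ref{ass:basic} and~\ref{ass:rank}, and satisfies \eqref{eq:reg} with $P=(1,\sigma,\sigma/2)^\top$ and $Q=(2,2\sigma)^\top$.

\begin{theorem}[No A Priori Bound]\label{thm:lower}
There is an absolute constant $c_0$ such that the following hold for \eqref{eq:family}. If $\sigma$ is known, a linear interface achieves $\sup_t\E\norm{z_t}\le c_0$ for all $\delta$ and all commands in $\mathcal U$. If $\delta>0$ and the interface does not depend on $\sigma$, then under zero commands
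\[
\max_{\sigma=\pm1}\ \sup_t\E\norm{z_t}\ \ge\ \frac1{128\,\delta}-c_0 ,
\]
even if the interface knows $\delta$.
\end{theorem}

Hence the distance in Theorem~\ref{thm:main} cannot be made locally bounded in the system matrices, whichever interface is used.

\section{Case Studies}
\noindent{\bf Aerial robots.} In the UAV of \cite{source}, the lower layer has four inputs and four outputs, and one output is the rate of another. In the hexacopter, it has eight inputs and five outputs, two of which are rates of others. In both cases $G$ has rank $3$, so it is neither left nor right invertible. Since these pairs satisfy \eqref{eq:reg}, Corollary~\ref{cor:rank} gives a bounded expected distance from the rank and the signal dimensions alone.

\medskip
\noindent{\bf Resonant layers.} Let $A_1=2$, $B_1=C_1=1$, and let $\Sigma^{(2)}$ be a minimal realization of $G=q(1-2q)$. Its zero sits at the unstable pole of $\Sigma^{(1)}$. Equations \eqref{eq:reg} would give $1=G(1/2)Q=0$, so the design of \cite{source} is unavailable even with known models. The layers are compatible, since $\rho G=0$ forces $\rho=0$. Theorems~\ref{thm:main} and~\ref{thm:transfer} both apply.

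\section{Future Work}
We do not know whether the rank in Corollary~\ref{cor:rank} must be given, or whether Theorem~\ref{thm:transfer} extends to zeros on the unit circle. Our constants come from an enumeration and are far too large for practice. Theorem~\ref{thm:lower} shows that quantitative versions need additional assumptions, and finding the weakest ones is a natural next problem. Nonlinear layers also remain open.

\begin{thebibliography}{99}\small
\bibitem{matni} N. Matni, A. D. Ames, and J. C. Doyle, ``A quantitative framework for layered multirate control: Toward a theory of control architecture,'' \emph{IEEE Control Systems Magazine}, vol. 44, 2024.
\bibitem{girard} A. Girard and G. J. Pappas, ``Hierarchical control system design using approximate simulation,'' \emph{Automatica}, vol. 45, 2009.
\bibitem{source} C. Stamouli, A. Tsiamis, and G. J. Pappas, ``Layered control of partially observed stochastic systems,'' arXiv:2604.11956, 2026.
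\bibitem{samari} B. Samari, H. Sandberg, K. H. Johansson, and A. Lavaei, ``From noisy data to hierarchical control: A model-order-reduction framework,'' arXiv:2603.25057, 2026.
\bibitem{martensson} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems \& Control Letters}, vol. 6, 1985.
\bibitem{fu} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Automatic Control}, vol. 31, 1986.
\bibitem{li} Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. Shamma, ``Online switching control with stability and regret guarantees,'' arXiv:2301.08445, 2023.
\bibitem{miller} D. E. Miller, ``Classical pole placement adaptive control revisited: Exponential stabilization,'' arXiv:1705.01494, 2017.
\bibitem{francis} B. A. Francis and W. M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol. 12, 1976.
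\bibitem{serrani} A. Serrani, A. Isidori, and L. Marconi, ``Semiglobal nonlinear output regulation with adaptive internal model,'' \emph{IEEE Trans. Automatic Control}, vol. 46, 2001.
\bibitem{bin} M. Bin, L. Marconi, and A. R. Teel, ``Adaptive output regulation for linear systems via discrete-time identifiers,'' \emph{Automatica}, vol. 105, 2019.
\bibitem{liweiss} B. Li and G. Weiss, ``Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise,'' arXiv:2611.12768, 2026.
\bibitem{datareg} ``Data-driven adaptive output regulation of unknown linear systems,'' arXiv:2512.05390, 2025.
\bibitem{bpw} S. P. Bhattacharyya, J. B. Pearson, and W. M. Wonham, ``On zeroing the output of a linear system,'' \emph{Information and Control}, vol. 20, 1972.
\bibitem{tsiamis} A. Tsiamis and G. J. Pappas, ``Online learning of the Kalman filter with logarithmic regret,'' \emph{IEEE Trans. Automatic Control}, vol. 68, 2023.
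\bibitem{kailath} T. Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
Sections~\ref{a:prelim}--\ref{a:counter} are deterministic. They assume compatibility, stabilizability, and Assumption~\ref{ass:rank}. The letter $c$ denotes constants that depend only on the system matrices and may change between occurrences. Likewise, $\Phi$ denotes any function $\Phi(x)=cx(\log x)^c$ on $x\ge2$. A composition of two such functions is bounded by a third, and $\log\Phi(x)\le\log x+c\sqrt{\log x}$.

For a parameter $\kappa\in(0,1]$, to be chosen last, put
\[
W_t=\max_{0\le\tau\le t}\big(\norm{\omega_\tau}-\kappa(t-\tau)\big).
\]
Then $W_t\ge0$, and $W_s\le W_t+\kappa(t-s)$ for $s\le t$. Every stable filter $f$ of $\omega$ satisfies $|f|_t\le c(1+W_t)$. No constant $c$ depends on $\kappa$.

\subsection{Two elementary estimates}\label{a:prelim}
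If $a$ is a scalar or matrix polynomial with $a(0)=I$, solving for $f_t$ gives
\begin{equation}\label{eq:extrap}
|f|_t\le\norm{(af)_t}+\norm a\,|f|_{t-1}.
\end{equation}

\begin{lemma}\label{lem:bezout}
Fix a nonzero real polynomial $\pi$ whose zeros all lie in $|q|<1$. With $c$ depending only on $\pi$, the following hold for every signal $f$.
\begin{enumerate}[label=(\alph*)]
\item If $a\in\mathcal P_\ell$, then $|f|_t\le c^{\ell+1}(|af|_t+|\pi f|_t)$.
\item If $\pi$ is a constant times $q^d$ and $a$ is any scalar polynomial with $a(0)=1$, then $|f|_t\le c\norm a^d(|af|_t+|\pi f|_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to find polynomials with $xa+y\pi=1$ and the stated norms. For (a), choose $\varrho<1$ so that the zeros of $\pi$ lie in $|q|<\varrho$. On $|q|\le\varrho$ we have $|1/a|\le(1-\varrho)^{-\ell}$. Let $x$ be the Hermite interpolant of $1/a$ at the zeros of $\pi$ (zero if $\pi$ is constant). Cauchy's estimates give $\norm x\le c^{\ell+1}$. The polynomial $y=(1-xa)/\pi$ is bounded by $c^{\ell+1}$ on $|q|=3$, so $\norm y\le c^{\ell+1}$. For (b), take $x=\sum_{i<d}(1-a)^i$ and $y=(1-a)^d/\pi$.
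\end{proof}

\subsection{The error model and its good candidates}
By the Smith--McMillan form \cite[Ch.~6]{kailath}, there are unimodular polynomial matrices $U=\left[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right]$ and $T$ with
\[
U_1G=\diag(\varphi_i/\psi_i)\,T,\qquad U_2G=0,
\]
where $\varphi_i,\psi_i$ are nonzero coprime polynomials, $i=1,\dots,m$. Since $G(0)=0$, we have $\varphi_i(0)=0$ and may take $\psi_i(0)=1$. The signals
\begin{equation}\label{eq:nu0}
\nu^0:=\diag(\psi_i)U_1y^{(2)}-\diag(\varphi_i)Tu\qquad\text{and}\qquad U_2y^{(2)}
\end{equation}
do not depend on $u$. Evaluating them under a stabilizing feedback $u=Kx^{(2)}$ shows that they are stable filters of $\omega$. By compatibility, so is $U_2y^{(1)}$, and hence so is $U_2z$.

Factor $\det(I-qA_1)=a_-a_+$ with $a_\pm(0)=1$, where $a_+$ carries exactly the zeros in $|q|<1$. Put $\xi=a_-y^{(1)}$. Then $a_+\xi$ is a polynomial filter of $\omega$. We treat two cases in parallel:
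\[
\text{Case I: }\ \Omega=\{0\},\ \alpha=a_-a_+;\qquad\qquad
\text{Case II: }\ \Omega=\{|q|<1\},\ \alpha=a_- .
\]
In each case, $\alpha$ has no zero in $\Omega$. Factor $\alpha\varphi_i=\beta_i\gamma_i$, where $\beta_i$ carries exactly the zeros in $\Omega$ and $\gamma_i(0)=1$. With $T_0=T(0)$, define
\[
F_*=T_0^{-1}\diag(\gamma_i)T,\qquad b=\det F_*=\prod\nolimits_i\gamma_i,\qquad\eta=F_*u,\qquad\zeta=U_1z .
\]
Then $F_*(0)=I$, and \eqref{eq:nu0} gives the error model
\begin{equation}\label{eq:model}
\diag(\alpha\psi_i)\,\zeta=\diag(\beta_i)T_0\,\eta+\nu^1,\qquad \nu^1:=\alpha\nu^0-\diag(\psi_i)U_1\alpha y^{(1)} .
\end{equation}
Let $\nu=(\nu^1,U_2z)$. We have
\begin{equation}\label{eq:nubound}
|\nu|_t\le c(1+W_t)\ \text{ in Case I},\qquad |\nu|_t\le c(1+W_t+|\xi|_t)\ \text{ in Case II}.
\end{equation}
Since $\beta_i(0)=0$, $(\alpha\psi_i)(0)=1$, and $U^{-1}$ is polynomial, \eqref{eq:model} yields
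\begin{equation}\label{eq:zstep}
|z|_{t+1}\le c\,(|z|_t+|\eta|_t+|\nu|_{t+1}),\qquad t\ge-1 .
\end{equation}

\begin{lemma}\label{lem:model}
Run Algorithm~\ref{alg} and put $D_t=|z|_t+|\eta|_{t-1}$.
\begin{enumerate}[label=(\alph*)]
\item In Case I, $D_t\le\Phi(h_t+|\nu|_t)$. In Case II, $D_t\le\Phi(h_t+|\nu|_t+2^{n_t^3})$ and $M_t\le c(1+D_t)$.
\item In both cases, $D_0\le c|\nu|_0$ and $D_{t+1}\le\Phi(D_t+E_t+|\nu|_{t+1})$.
\item In each case there is an index $j_*$, depending only on the system matrices, with $g^{j_*}_t\le c+D_t+M_t$. Whenever $j_*$ chooses $u_s,\dots,u_{t-1}$, we have $D_t\le c(2^{s-t}D_s+|\nu|_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\pi=\prod_i\beta_i$. By \eqref{eq:model}, $|\pi\eta|_{t-1}\le c(|z|_t+|\nu|_t)$. Also $|a\eta|_{t-1}\le c|au|_{t-1}$ for every scalar polynomial $a$, since $a$ commutes with $F_*$.

In Case I, $\pi$ is a monomial. Let $j$ attain $h_t$ and take $a=\det F^j_t$. Then $\norm a\le L_j\le\log h_t$, and $|au|_{t-1}=|(\adj F^j_t)F^j_tu|_{t-1}\le L_jh_t$. Apply Lemma~\ref{lem:bezout}(b) to $\eta$, and use $|z|_t\le h_t$.

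In Case II, let $(\ell,a)$ attain $X=X_{t-1}(u)$. Since $2^\ell\le\log X$, Lemma~\ref{lem:bezout}(a) gives $D_t\le\Phi(X+|z|_t+|\nu|_t)$. By \eqref{eq:pen}, $X\le M_t+2^{n_t^3}$, and $M_t+|z|_t\le h_t$. Finally, $b\in\mathcal P_{\deg b}$ and $bu=(\adj F_*)\eta$, so $M_t\le X\le c(1+D_t)$.

(b) The bound on $D_0$ is \eqref{eq:zstep} at $t=-1$. Let candidate $j$ choose $u_t$, and write $F=F^j_t$ and $a=\det F$. We have $g^j_t\le E_t$, and so $L_j\le\log E_t$. From $e^j_t=0$ and \eqref{eq:extrap},
\[
|Fu|_t\le L_j(|z|_t+\mu^j_t)\le L_jE_t .
\]
Hence $|a\eta|_t\le cL_j^2E_t$. By \eqref{eq:extrap} again, $|\eta|_t\le cL_j^2E_t+L_jD_t$. Now use \eqref{eq:zstep}.

(c) The polynomials $b\alpha\psi_i$ and $\beta_i$ are coprime. Indeed, the zeros of $\beta_i$ lie in $\Omega$, where $b\alpha$ does not vanish, and they are zeros of $\varphi_i$. Choose polynomials with $b\alpha\psi_ir_i+\beta_is_i=1$, and note that $r_i(0)=1$. Put
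\[
R=T_0^{-1}\diag(r_i)T_0,\qquad S=T_0^{-1}\diag(s_i)U_1,\qquad e^*=bR\eta+Sz .
\]
Substituting \eqref{eq:model} gives
\[
\zeta=\diag(\beta_i)T_0e^*+\diag(br_i)\nu^1,\qquad T_0\eta=\diag(\alpha\psi_i)T_0e^*-\diag(s_i)\nu^1 .
\]
Therefore
\begin{equation}\label{eq:ideal}
|z|_t+|\eta|_t\le c(|e^*|_t+|\nu|_t),\qquad|e^*|_t\le c(|z|_t+|\eta|_t).
\end{equation}

Let $\delta\in(0,1]$ be rational. Choose $j$ with $\delta_j=\delta$, $\ell_j=\deg F_*$, and $F_j,R_j,S_j$ within distance $\delta$ of $F_*,bR,S$, respectively. Then $F_*\in\mathcal F_j$. Fix $t$ and put $\Delta=F^j_t-F_*$, so that $\norm\Delta\le2\delta$. The constants in the next two displays do not depend on $\delta$. Optimality in \eqref{eq:fit} and the identity $bu=(\adj F_*)\eta$ give, respectively,
\[
|\Delta u|_{t-1}\le|F^j_tu|_{t-1}+|\eta|_{t-1}\le2|\eta|_{t-1},\qquad
|b\Delta u|_t=|\Delta(\adj F_*)\eta|_t\le c\delta|\eta|_t .
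\]
By \eqref{eq:extrap}, $|\Delta u|_t\le c|\eta|_t$. Consequently
\[
\norm{e^j_t-e^*_t}=\big\lVert\big((R_j-bR)(\eta+\Delta u)+R\,b\Delta u+(S_j-S)z\big)_t\big\rVert\le c\delta(|z|_t+|\eta|_t).
\]
This holds at every time, whichever candidate is in use. Hence $|e^j-e^*|_t$ obeys the same bound. Fix $\delta$ so small that this term can be absorbed in \eqref{eq:ideal}, and let $j_*=j$. Then \eqref{eq:ideal} holds with $e^{j_*}$ in place of $e^*$.

If $j_*$ chooses $u_s,\dots,u_{t-1}$, then $|e^{j_*}|_{t-1}=2^{s-t}|e^{j_*}|_{s-1}\le c2^{s-t}D_s$. The bound on $D_t$ follows from \eqref{eq:ideal} at time $t-1$ and \eqref{eq:zstep}. The bound on the score follows from $\mu^{j_*}_t\le|\eta|_{t-1}$.
\end{proof}

\subsection{The supervisor}
Define
\[
d_t=2+|\nu|_t+M_t\ \text{ in Case I},\qquad d_t=2+|\nu|_t+2^{n_t^3}\ \text{ in Case II}.
\]
In both cases, Lemma~\ref{lem:model} gives
\begin{equation}\label{eq:H1}
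D_0\le cd_0,\qquad D_t\le\Phi(h_t+d_t),\qquad D_{t+1}\le\Phi(D_t+E_t+d_{t+1}).
\end{equation}
It also gives a fixed constant $c_*$ such that
\begin{equation}\label{eq:H2}
g^{j_*}_t\le c_*(2^{s-t}D_s+d_t)\quad\text{if $s=t$, or if $j_*$ chooses }u_s,\dots,u_{t-1}.
\end{equation}

\begin{lemma}\label{lem:super}
In both cases, $\log E_t\le c\,\max_{0\le\tau\le t}\big(\log d_\tau-(t-\tau)/c\big)$.
\end{lemma}
\begin{proof}
Call the start $s$ of a stage \emph{calm} if $h_s<c_1d_s$. Since $2^{\sqrt{\log h}}$ eventually exceeds every power of $\log h$, we can choose $c_1\ge2c_*$ so large that time $0$ is calm and
\begin{equation}\label{eq:noncalm}
c_*(D_s+d_s)\le E_s/2\quad\text{at every start that is not calm}.
\end{equation}
Here we used \eqref{eq:H1}, \eqref{eq:H2}, and $d_s\ge2$. At a start that is not calm, $j_*$ is therefore eligible. If it is selected and its stage ends at time $t$, then
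\[
2^{s-t}E_s<g^{j_*}_t\le2^{s-t}E_s/2+c_*d_t .
\]
So $h_t\le g^{j_*}_t<2c_*d_t$, and $t$ is calm. The selection rule never jumps over an eligible index. Hence, from one calm start until the next (if any), each index is selected at most twice.

For $\epsilon\in(0,1]$, put $\lambda_t=\max_{0\le\tau\le t}(\log d_\tau-\epsilon(t-\tau))$. Then $\lambda_t\ge1$ and $\lambda_{t+1}\ge\lambda_t-\epsilon$. We follow an inequality $\log E_t\le\Lambda\lambda_t$ with $1\le\Lambda\le1/\epsilon$. The constants below do not depend on $\epsilon$.
\begin{itemize}
\item At a calm start, the inequality holds with $\Lambda=c$.
\item Within a stage it persists, since its left side drops by $1$ per step and its right side by at most $\Lambda\epsilon\le1$.
\item Suppose that a stage of index $j$ ends at $t$. By \eqref{eq:H1}, \eqref{eq:H2}, and $h_{t-1}\le E_{t-1}$, we have $h_t\le\Phi(E_{t-1}+d_{t-1}+d_t)$. With $x=\max\{\log E_{t-1},\lambda_t\}$, this gives $\log E_t\le x+c\sqrt x$. Moreover, $4^j\le x\le\Lambda\lambda_t+1$. Hence $\log E_t\le(1+c2^{-j})\Lambda\lambda_t$.
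\end{itemize}
Thus $\Lambda$ never needs to exceed $\bar\Lambda=c\prod_{j\ge1}(1+c2^{-j})^2<\infty$. Take $\epsilon=1/\bar\Lambda$.
\end{proof}

\subsection{The counter}\label{a:counter}
Recall that $a_+\xi$ is a polynomial filter of $\omega$. All eigenvalues of the companion matrix of this recursion lie outside the closed unit disc. Solving it backward gives $\varrho<1$ with
\begin{equation}\label{eq:back}
\norm{\xi_s}\le c\varrho^{t-s}|\xi|_t+c\sum\nolimits_{\tau=s}^t\varrho^{\tau-s}|\omega|_\tau,\qquad s\le t .
\end{equation}
This also holds if $a_+=1$. In addition,
\begin{equation}\label{eq:Xxi}
X_t(y^{(1)})\le c+|\xi|_t,\qquad|\xi|_t\le\Phi\big(X_t(y^{(1)})+|\omega|_t\big).
\end{equation}
The first bound follows by taking $a=a_-$. The second is Lemma~\ref{lem:bezout}(a) with $f=\xi$, $\pi=a_+$, and the pair $(\ell,a)$ that attains $X_t(y^{(1)})$.

\begin{lemma}\label{lem:counter}
(a) If $t\ge1$ and $n_t=0$, then $n_{t-1}^3\le c(1+W_t)$.\\
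(b) In Case II, $\log(2+|\nu|_t)\le c(1+W_t+n_t)$ for all $t$.
\end{lemma}
\begin{proof}
(a) Let $n=n_{t-1}\ge1$, $s=t-1-\lfloor n/2\rfloor$, and $N=\max_{s\le\tau\le t}|\omega|_\tau$. By \eqref{eq:pen}, $X_s(y^{(1)})\ge(n/2)^6$ and $X_t(y^{(1)})<(n+1)^6$. Inequality \eqref{eq:back} gives $|\xi|_s\le c\varrho^{t-s}|\xi|_t+cN$. Using \eqref{eq:Xxi} and $\Phi(x)\le cx^2$, we obtain
\[
(n/2)^6\le c+c\varrho^{n/2}\big((n+1)^6+N\big)^2+cN\le c(1+N)^2 .
\]
Since $N\le c(1+W_t+n)$, we get $n^3\le c(1+W_t+n)$, and the claim follows.

(b) Let $s=t-n_t$, so that $n_s=0$. If $s=0$, then $|\xi|_s\le c\norm{\omega_0}$. Otherwise (a) gives $X_s(y^{(1)})\le c(1+W_s)^2$. In both situations, \eqref{eq:Xxi} shows that $\log(2+|\xi|_s)\le c(1+W_s)$. By \eqref{eq:extrap}, $|\xi|_{\tau+1}\le c(|\xi|_\tau+|\omega|_{\tau+1})$. Iterate this $n_t$ times and use \eqref{eq:nubound}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
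\noindent{\bf (ii) implies (iii).} We use Case II to bound the penalty, and then Case I to bound the error.

\emph{Step 1: a bound involving the counter (Case II).} Let $\tau\le t$. If the counter is not reset during $(\tau,t]$, then $n_\tau\le n_t$. Otherwise, Lemma~\ref{lem:counter}(a) at the first such reset gives $n_\tau^3\le c(1+W_t+\kappa(t-\tau))$. Together with Lemma~\ref{lem:counter}(b), this yields
\[
\log d_\tau\le c(1+W_\tau+n_\tau^3)\le c\big(1+W_t+n_t^3+\kappa(t-\tau)\big).
\]
For all sufficiently small $\kappa$, Lemma~\ref{lem:super} and \eqref{eq:H1} now show that $Y_t:=D_t+E_t$ satisfies
\begin{equation}\label{eq:step1}
\log Y_t\le c(1+W_t+n_t^3).
\end{equation}

\emph{Step 2: the penalty (Case II).} By Lemma~\ref{lem:model}, $D_{\tau+1}\le\Phi(Y_\tau+|\nu|_{\tau+1})$ and $h_{\tau+1}\le g^{j_*}_{\tau+1}\le c(1+D_{\tau+1})$. The update of the envelope therefore gives
\[
\sqrt{\log Y_{\tau+1}}\le\max\Big\{\sqrt{\log Y_\tau},\ \sqrt{\log(2+|\nu|_{\tau+1})}\Big\}+c .
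\]
Iterate this from $s=t-n_t$ to $t$. Since $n_s=0$, \eqref{eq:step1} bounds $\log Y_s$ by $c(1+W_t+n_t)$. Lemma~\ref{lem:counter}(b) gives the same bound for $\log(2+|\nu|_\tau)$ on $[s,t]$. Hence $\log Y_t\le c(1+W_t+n_t^2)$. If $M_t\ne0$, then \eqref{eq:pen} and $M_t\le c(1+D_t)$ give
\[
n_t^3<\log M_t\le c(1+W_t+n_t^2).
\]
This forces $n_t^2\le c(1+W_t)$. We conclude that $\log(2+M_t)\le c(1+W_t)$ for all $t$.

\emph{Step 3: the error (Case I).} By Step 2 and \eqref{eq:nubound}, $\log d_\tau\le c(1+W_t+\kappa(t-\tau))$ for $\tau\le t$. For sufficiently small $\kappa$, Lemma~\ref{lem:super} gives $\log E_t\le c(1+W_t)$. The score of the candidate in use is at most $E_t$, so $\norm{z_t}\le E_t$. Fixing $\kappa$ proves \eqref{eq:path}.

\medskip
\noindent{\bf (iii) implies (iv), and (iv) implies (i).} Raise \eqref{eq:path} to the power $k$ and bound the maximum by the sum. Gaussian noise and bounded commands make $\E\exp(kc\norm{\omega_\tau})$ uniformly bounded, and the remaining series is geometric. The second implication is immediate.

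\medskip
\noindent{\bf (i) implies (ii).} Let $\rho G=0$. The scalar signal $\rho z$ does not depend on $u$, so it is Gaussian under every interface. Let $\chi_i$ be the Taylor coefficients of $\rho C_1(I-qA_1)^{-1}$. The noise $w^{(1)}$ has positive definite covariance and is independent of the other sources of randomness. Hence the variance of $(\rho z)_t$ is at least a fixed positive multiple of $\sum_{i<t}\norm{\chi_i}^2$. By (i), $\E|(\rho z)_t|$ is bounded, and therefore so is this variance. A rational function with square-summable Taylor coefficients has no pole in $|q|\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}
The hypothesis implies $\sup_t\E|\xi|_t<\infty$. Letting $t\to\infty$ in \eqref{eq:back} gives $\norm{\xi_s}\le c\sum_{\tau\ge s}\varrho^{\tau-s}|\omega|_\tau$ almost surely. Thus $|\xi|_s$ is bounded by a weighted sum of the $\norm{\omega_\tau}$ with total weight at most $c$. By Jensen's inequality, each of its exponential moments is bounded uniformly in $s$. The same holds for $W_t$, by the argument for (iv) above.

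By \eqref{eq:pen} and \eqref{eq:Xxi}, $n_t^3\le X_t(y^{(1)})\le c+|\xi|_t$. Hence \eqref{eq:step1} shows that $z$ and the signal $\eta$ of Case II have uniformly bounded moments of every order. In particular, $y^{(2)}=y^{(1)}+z$ has bounded $k$th moments.

Let $\varphi=\prod_i\varphi_i$. By \eqref{eq:nu0}, $\varphi u$ is a polynomial filter of $(y^{(2)},\nu^0)$. Also $bu=(\adj F_*)\eta$. The polynomial $b$ of Case II has no zero in $|q|<1$. The zeros of $\varphi$ are the transmission zeros of $G$, so none lies on $|q|=1$. The greatest common divisor of $b$ and $\varphi$ therefore has a stable inverse. By B\'ezout's identity, $u$ is a stable filter of $(bu,\varphi u)$, and has bounded $k$th moments. By detectability, $x^{(2)}$ is a stable filter of $(u,y^{(2)},\omega)$. \qed

\subsection{Proof of Corollary~\ref{cor:rank}}
Outside a proper algebraic set of matrices $H$, the matrix $GH$ has rank $r$. It then has the same left annihilators as $G$, so compatibility is preserved. It remains to check that $(A_2,B_2H)$ is stabilizable for almost every $H$.

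Let $A_2$ be $n\times n$, and let $\lambda$ be an eigenvalue with $|\lambda|\ge1$ and geometric multiplicity $g$. By Assumption~\ref{ass:basic}, $B_2$ maps onto the cokernel of $A_2-\lambda I$, and $C_2$ is injective on its kernel. Hence $\left[\begin{smallmatrix}A_2-\lambda I&B_2\\C_2&0\end{smallmatrix}\right]$ has rank at least $(n-g)+2g$. Its rank is at most $n+r$, so $g\le r$. Therefore $B_2H$ also maps onto that cokernel, for all $H$ outside a proper algebraic set. Apply Theorems~\ref{thm:main} and~\ref{thm:transfer} to $(A_2,B_2H,C_2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Here $c$ denotes absolute constants. Write $x_t=x^{(1)}_t$. If $\sigma$ is known, let $u_t$ be $Q$ times the first entry of $y^{(1)}_t$. By \eqref{eq:reg} and $A_2^2=0$, the signal $x^{(2)}-Px$ is a filter of $\omega$ with bounded length and bounded coefficients. The same is true of $z$, which proves the first claim.

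For the second claim, suppose that $\sup_t\E_\sigma\norm{z_t}\le\varepsilon<\infty$ for both signs. Let $\chi_t$ be the second entry of $x^{(2)}_t$, and put $f_t=\chi_t-\sigma x_t$. Up to noise, the third entry of $z_t$ is $\delta f_t$, and the second entry of $z_{t+1}$ is $f_{t+1}-2f_t$. Therefore $K_\sigma:=\sup_t\E_\sigma|f_t|$ is finite and satisfies $2K_\sigma\le K_\sigma+\varepsilon+c$. It follows that
\begin{equation}\label{eq:commit}
\E_\sigma|\chi_t-\sigma x_t|\le\varepsilon+c\quad\text{for all $t$ and both signs}.
\end{equation}

We may assume $\delta\le1/8$. Choose $t$ with $1/16<\delta2^t\le1/8$. Let $\mathbf P_\pm$ be the joint laws of the states, outputs, and inputs up to time $t$. They differ only through the conditional mean $\pm\delta x_\tau$ of the third entry of $y^{(1)}_\tau$. Since $4^\tau\le\E x_\tau^2\le\frac43\,4^\tau$, their Kullback--Leibler divergence is $2\delta^2\sum_{\tau\le t}\E x_\tau^2\le4\delta^24^t\le1/16$. By Pinsker's inequality, their total variation distance is at most $1/4$.

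The event $|x_t|\ge2^{t-1}$ has probability at least $1/2$ under each law, and so has mass at least $1/4$ under $\min(\mathbf P_+,\mathbf P_-)$. On this event, $|\chi_t-x_t|+|\chi_t+x_t|\ge2^t$. Adding \eqref{eq:commit} for the two signs gives $2(\varepsilon+c)\ge2^t/4>1/(64\delta)$. \qed

\end{document}
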